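# Transferability of Gaussian graphical models with graph constraints across atomic arrangements in high entropy alloys

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical models for magnetic moments in high entropy alloys are specified by a table of interactions between atom types. The table is fitted on one supercell and is meant to describe others. We ask which tables are *transferable*, in the sense that the precision matrix is positive semidefinite for every arrangement of the atoms. For nearest-neighbor interactions, the transferable tables are cut out by explicit $4\times4$ linear matrix inequalities, which are the same for fcc, hcp, dhcp and every other close packing. Once second neighbors interact, and the number of types is fixed and large enough, the three structures have strictly nested parameter spaces and none of these is semialgebraic. On fcc, no algorithm then decides transferability. With a larger fixed range, undecidability holds already for binary alloys. We also find the exact range at which undecidability begins on the body-centered and simple cubic lattices.

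## 1 Introduction

A high entropy alloy (HEA) distributes several elements over the sites of a crystal in a nearly random way, and first principles calculations can visit only a few of the possible arrangements. Liu, Wu, Irving and Li (2021) model the atomic magnetic moments of such an alloy by a conditional autoregression with graph constraints (CARGO). The crystal determines the zero pattern of the precision matrix, and each nonzero entry depends only on the types of the atoms involved. They fit the resulting table of interactions separately to supercells with face-centered cubic (fcc), hexagonal close-packed (hcp) and double hcp (dhcp) structure, and assess transferability by comparing the estimates.

Their fit imposes positive definiteness on the observed supercell alone. After the atoms are rearranged, the same table may define no Gaussian distribution at all. This raises a basic question: which tables are valid for every arrangement, and does the answer depend on the crystal structure?

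Valid parameter spaces of Gaussian Markov random fields are usually studied through Fourier analysis, which needs translation invariance, or diagonal dominance, which is only sufficient (Rue and Held, 2005; Molinaro and Furrer, 2016). Colored graphical models (Højsgaard and Lauritzen, 2008) tie entries as CARGO does, but keep the coloring fixed. We have found no treatment of validity for all colorings at once.

In this article, we study the cone of transferable tables with $q$ atom types and $k$ shells of neighbors. Interactions depend only on the two types and their distance. The results, which also cover the body-centered cubic (bcc) and simple cubic (sc) lattices, are as follows.

| Structure | Explicit matrix inequalities for every $q$ | Not semialgebraic for some fixed $q$ | Undecidable for some fixed $q$ |
|---|---|---|---|
| fcc | $k=1$ | $k\ge2$ | $k\ge2$ |
| hcp, dhcp | $k=1$ | $k\ge2$ | $k\ge3$ |
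| bcc | $k\le2$ | $k\ge3$ | $k\ge3$ |
| sc | $k\le3$ | $k\ge4$ | $k\ge4$ |

On the three cubic lattices, undecidability also holds for $q=2$ and some fixed $k$. With one shell, all close packings have the same cone. With two shells, validity passes from hcp to dhcp to fcc, and in general not in the other direction.

The closest earlier work concerns classical lattice energies. Ceder et al. (1994) could not realize most vertices of their candidate polytope for ternary fcc alloys with two shells. Following Berger (1966), general ground state problems are known to be undecidable (Huang et al., 2016; Wang and Navascués, 2018; Adamson et al., 2022). Wang and Navascués also show that direction-dependent pair marginals with 2947 states form a set that is not semialgebraic, whereas their reflection-symmetric problem is solvable. Chazottes et al. (2012) realize every effective convex set as an image of a face of a set of many-site marginals. For quantum spin systems of fixed local dimension, the spectral gap is undecidable (Cubitt et al., 2015), even under rotational symmetry (Castilla-Castellano and Lucia, 2024).

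These results do not settle the Gaussian question. A classical energy tests the precision matrix only on the constant vector, while positive semidefiniteness involves all vectors, including those concentrated near one rare pattern. We control these vectors by an inequality that uses three-dimensionality, and we carry out the encoding with isotropic pair interactions and with both $q$ and $k$ fixed. Our exact formulas use two older ideas: decomposition into clusters (Lyons and Kaplan, 1964) and attainment of a cluster bound by a symmetric configuration, as in Klopp and Nakamura (2009). For a single atom type, independence of the nearest-neighbor spectrum from the stacking goes back to Thorpe (1972).

Section 2 collects the geometry. Section 3 defines transferability and gives the exact formulas. Section 4 treats longer ranges, Section 5 returns to CARGO, and Section 6 discusses what remains open.

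## 2 HEA structures

A *close packing* is a stack of horizontal translates of the unit triangular lattice $\Delta$, at vertical spacing $\sqrt{2/3}$, in which each site lies above the center of a triangle of the layer below. The stacking sequences of fcc, hcp and dhcp repeat ABC, AB and ABAC, respectively.

A layer and its sites are called *cubic* if the two adjacent layers carry different letters. Equivalently, the twelve neighbors of each of its sites are centrally symmetric about that site. All layers of fcc are cubic, none of hcp, and every second layer of dhcp. The non-cubic layers of hcp and dhcp are mirror planes. We take bcc to be $2\mathbb Z^3\cup(2\mathbb Z^3+(1,1,1))$ and sc to be $\mathbb Z^3$.

For any of these structures $\Lambda$, let $r_1<r_2<\cdots$ be the distances between distinct sites. They begin with $1,\sqrt2$ in a close packing, followed by $\sqrt{8/3}$ in hcp and dhcp. They begin with $\sqrt3,2,\sqrt8$ in bcc and with $1,\sqrt2,\sqrt3,2$ in sc. In each case every point of space is at distance less than $r_1$ from a site.

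We use the standard face-to-face tilings with vertex set $\Lambda$. A close packing is tiled by regular tetrahedra and octahedra. A face lying in a non-cubic layer separates two mirror-image tiles, and every other face separates a tetrahedron from an octahedron. The tiles of bcc are tetrahedra with two opposite edges of length $2$ and four edges of length $\sqrt3$, and those of sc are unit cubes. In these two lattices, adjacent tiles are mirror images.

## 3 Method

We write $[q]=\{1,\dots,q\}$, and $\Lambda(x,\rho)$ for the set of sites within distance $\rho$ of $x$. Vectors $u\in\mathbb R^\Lambda$ have finite support unless stated otherwise. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

### 3.1 Transferable tables under graph constraints

A *table* with $q$ types and $k$ shells is $\theta=(\theta_0,\dots,\theta_k)$, where $\theta_0\in\mathbb R^q$ and $\theta_1,\dots,\theta_k$ are symmetric $q\times q$ matrices. An *arrangement* is a map $s:\Lambda\to[q]$. Together they define
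$$
K(\theta,s)_{xy}=\begin{cases}\theta_0(s_x),&x=y,\\ \theta_l(s_x,s_y),&|x-y|=r_l,\ l\le k,\\ 0,&\text{otherwise.}\end{cases}
$$
CARGO is the case $k=1$, with $\theta_0(b)=1/\kappa_b$ and $\theta_1(b,c)=-\beta_{bc}/\kappa_b$, where $\kappa_b$ are conditional variances and $\beta_{bc}$ are autoregression coefficients. Define
$$
\lambda_\Lambda(\theta)=\inf_{s,\;u\ne0}\frac{u^TK(\theta,s)u}{\|u\|^2},\qquad
\mathcal C_{q,k}(\Lambda)=\{\theta:\lambda_\Lambda(\theta)\ge0\}.
$$
The set $\mathcal C_{q,k}(\Lambda)$ is a closed convex cone, and we call its elements *transferable*.

The precision matrix of a supercell is $K(\theta,s)$ acting on periodic vectors, so its entries are summed over periodic images. The following standard observation connects it with $\lambda_\Lambda$.

**Lemma 3.1.** *For periodic $\Lambda$, the number $\lambda_\Lambda(\theta)$ is the infimum of the least eigenvalues over all supercells and all arrangements on them. It is also the limit in probability of the least eigenvalue when the supercell grows in all directions and the types are independent and uniform.*

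*Proof:* An eigenvector on a supercell extends periodically to a bounded solution of $Ku=\mu u$. Its restriction to a ball of radius $\rho$ has Rayleigh quotient $\mu+O(1/\rho)$, so $\lambda_\Lambda\le\mu$. Conversely, a finitely supported vector and the types on its support fit into every large supercell. With random types, this pattern has a number of independent chances to occur that tends to infinity. $\square$

### 3.2 Exact constraints for short-range interactions

Suppose that $\Lambda$ has a coloring $\chi$ with $m$ colors and a family of finite subsets, called *cells*, with three properties.

1. Each cell contains exactly one site of each color.
2. In every cell, the sites of colors $i\ne j$ are at the same distance $r_{l(i,j)}$, with $l(i,j)\le k$.
3. Each site lies in $\nu_0$ cells, and each pair at distance $r_l$, $l\le k$, lies in $\nu_l\ge1$ cells.

For $\mathbf b\in[q]^m$, define the symmetric matrix $T_{\mathbf b}(\theta)$ by
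$$
(T_{\mathbf b})_{ii}=\theta_0(b_i),\qquad (T_{\mathbf b})_{ij}=\frac{\nu_0}{\nu_{l(i,j)}}\,\theta_{l(i,j)}(b_i,b_j).
$$

**Lemma 3.2.** *Under these assumptions,*
$$
\lambda_\Lambda(\theta)=\min_{\mathbf b\in[q]^m}\lambda_{\min}(T_{\mathbf b}(\theta)).\tag{1}
$$

*Proof:* Let $\mu$ be the right side. Order each cell $Z$ by color. Counting sites and pairs gives
$$
u^TKu=\frac1{\nu_0}\sum_Z u_Z^T\,T_{s_Z}\,u_Z\ge\mu\|u\|^2 .
$$
For the converse, fix a site $x$ of color $i$. Every other site within distance $r_k$ shares a cell with $x$, so it has a color $j\ne i$ and lies at distance $r_{l(i,j)}$. Each of the $\nu_0$ cells at $x$ contains one site of color $j$. Hence $x$ has exactly $\nu_0/\nu_{l(i,j)}$ such neighbors.

Take $T_{\mathbf b}v=\mu v$ with $v\ne0$, and put $s_x=b_{\chi(x)}$ and $u_x=v_{\chi(x)}$ on all of $\Lambda$. Then $Ku=\mu u$, and restriction to large balls gives $\lambda_\Lambda\le\mu$. $\square$

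**Theorem 3.3.** *Formula (1) holds for every $q$ in the following cases.*

*(i) For any close packing and $k=1$, with $4\times4$ matrices whose off-diagonal entries are $4\theta_1(b_i,b_j)$. In particular, $\lambda_\Lambda$ and $\mathcal C_{q,1}(\Lambda)$ do not depend on the stacking.*

*(ii) For bcc and $k=2$, with matrices indexed by $\mathbb Z/4\mathbb Z$ whose off-diagonal entries are $4\theta_1(b_i,b_j)$ for $i-j$ odd and $6\theta_2(b_i,b_j)$ for $i-j=2$.*

*(iii) For sc and $k=3$, with matrices indexed by $\{0,1\}^3$ whose off-diagonal entries are $2^l\theta_l(b_i,b_j)$ when $i$ and $j$ differ in $l$ coordinates.*

*Proof:* (i) The cells are the tetrahedra, each formed by a site and its three neighbors in an adjacent layer. A site is the apex of two of them and a base vertex of six, so $\nu_0=8$. A horizontal bond lies in one tetrahedron above its layer and one below. Any other bond lies in two tetrahedra, one with each endpoint as apex. Thus $\nu_1=2$.

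The horizontal projection $\xi$ of any site lies in $\frac13\Delta$. Color the site by the class of $3\xi$ in $\Delta/2\Delta\cong(\mathbb Z/2\mathbb Z)^2$. Unit vectors of $\Delta$ are nonzero in this group, so the base vertices of a tetrahedron have distinct colors $c_1,c_2,c_3$. The apex projects to their centroid, so its color satisfies $c=3c=c_1+c_2+c_3$. This is the fourth element of the group.

(ii) Use the tetrahedral tiles and color by $x_1+x_2+x_3$ modulo 4. The pair $\{0,(2,0,0)\}$ has common nearest neighbors $(1,\pm1,\pm1)$, which form a square of side 2, so $\nu_2=4$. A site has six second neighbors and eight first neighbors. Hence $\nu_0=24$ and $\nu_1=2\cdot24/8=6$.

(iii) Use the unit cubes and color by coordinates modulo 2. Then $\nu_l=2^{3-l}$. $\square$

## 4 Longer-range interactions and undecidability analysis

We now show that Theorem 3.3 cannot be extended by a single shell. The tables we construct are perturbations of the intrinsic autoregression of Besag and Kooperberg (1995). This is the table $L$ whose matrix, for every arrangement, is the nearest-neighbor Laplacian. Put
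$$
\mathcal E(u)=u^TK(L,s)u=\sum_{\{x,y\}:\,|x-y|=r_1}(u_x-u_y)^2,\qquad \mathcal E_X(u)=\mathcal E(u)+\sum_{x\in X}u_x^2 .
$$
Joining nearby sites by nearest-neighbor paths and applying the Cauchy–Schwarz inequality gives
$$
\sum_{|x-y|\le R}(u_x-u_y)^2\le C\,\mathcal E(u),\qquad \sum_{\operatorname{dist}(x,X)\le R}u_x^2\le C\,\mathcal E_X(u),\tag{2}
$$
where $C$ is computable from $R$ and does not depend on $X\subseteq\Lambda$. Constants denoted by $C$ may change from line to line. They never depend on $s$ or $u$.

**Lemma 4.1.** *Let $H$ be a table, and let $h_x$ denote the row sums of $K(H,s)$.*

*(i) If $\sum_xh_xu_x^2\ge-C\mathcal E(u)$ for all $s$ and $u$, then $H+AL$ is transferable for some integer $A$. For rational $H$ and $C$, such an $A$ can be computed from them.*

*(ii) If $h$ has negative mean for some periodic arrangement, then $H+AL$ is not transferable for any real $A$.*

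*Proof:* Part (i) follows from (2) and the identity
$$
u^TKu=\sum_xh_xu_x^2-\tfrac12\sum_{x,y}K_{xy}(u_x-u_y)^2 .
$$
For (ii), test the constant vector on a supercell and use Lemma 3.1. $\square$

### 4.1 Local rules and an energy inequality

Fix a Turing machine with a one-way infinite tape, whose head never leaves the tape, such that
$$
\mathcal H=\{n\ge1:\text{the machine halts on input }1^n\}
$$
is undecidable. A *tape square* records a symbol and, if the head is there, its state. The head disappears upon halting. One step updates each square as a function of itself and its two neighbors, and we extend this function arbitrarily to triples with several heads.

Writing computations as local rules is due to Wang and Berger, and turning halting into periodicity to Gurevich and Koryakov (1972). Here the rules must stay fixed, so the input will be selected by numerical weights.

A *label* consists of bits $w_1,w_2,w_3,d,p,a$ and a tape square $\tau$. It is a *seed* if $w_1=w_2=w_3=1$, and it is *marked* if $p=1$. A labeling of $\mathbb Z^3$ is *legal* if the following rules hold at every $z$.

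- **(R1)** $w_i(z+e_j)=w_i(z)$ for $j\ne i$.
- **(R2)** Seeds have $d=1$. If $d(z)=1$, then $w_1(z)=w_2(z)=w_3(z)$ and $d(z+e_1+e_2+e_3)=1$.
- **(R3)** Seeds are marked. If $z$ is marked and is not a seed, then $z-e_2$ is marked.
- **(R4)** $p(z)a(z)=0$. If $p+a\ge1$ at both $z-e_1$ and $z-e_1-e_2$, then $a(z)=1$.
- **(R5)** Suppose $w_3(z)=1$. If $w_1(z)=1$, then $\tau(z)$ holds the symbol 1 when $z$ is marked and a blank otherwise, and it holds the head, in its initial state, exactly when $z$ is a seed. If $w_1(z)=0$, then $\tau(z)$ is the update of $\tau(z-e_1-e_2),\tau(z-e_1),\tau(z-e_1+e_2)$. Here the first square is replaced by an empty one if $w_2(z)=1$, and the third if $w_2(z+e_2)=1$.
- **(R6)** If $w_3(z)=1$ and $w_1(z+e_1)=1$, then $\tau(z)$ holds no head.

The bits $w_i$ describe walls, and the diagonal bit $d$ makes the room at a seed a cube. The machine runs on its floor, with time along $e_1$ and tape along $e_2$, and the room can close only after the machine halts. For real $t$, give each label the weight
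$$
V_t=2a-(2t-1)p+(t^2-\tfrac12)\,\mathbf 1_{\rm seed}.
$$
An input of length $m$ forces a triangle of labels with $a=1$. The input and its triangle have total weight
$$
\sum_{j=0}^{m-1}(2j+1-2t)+t^2-\tfrac12=(m-t)^2-\tfrac12 .\tag{3}
$$

**Lemma 4.2.** *If $n\in\mathcal H$, some periodic legal labeling gives $V_n$ a negative mean.*

*Proof:* Choose $\ell>n$ so that the head has disappeared by time $\ell-1$, and use period $\ell$ in each direction. Put $w_i=1$ exactly when $\ell\mid z_i$, and $d=1$ exactly when $z_1\equiv z_2\equiv z_3\pmod\ell$. In one period, mark the points $(0,j,0)$ with $0\le j<n$, and put $a=1$ at the points $(i,j,0)$ with $1\le i\le j<n$. Write the computation on $1^n$ on the floor $z_3=0$. The rules hold, and by (3) the weight of a period is $-1/2$. $\square$

An arbitrary arrangement of atoms will contain only fragments of a labeled grid. A *partial grid* consists of a set $P\subseteq\Lambda$ of labeled *nodes* and three injective partial maps $\sigma_1,\sigma_2,\sigma_3$ from $P$ to $P$, each moving points by at most a fixed distance $R$.

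A *chart* is a map $\phi$ from a box in $\mathbb Z^3$ to $P$ such that $\phi(z+e_i)=\sigma_i\phi(z)$ whenever both arguments lie in the box. Charts need not be injective. Two charts on the same box that agree at one point agree everywhere. A node is *regular* if it is the center of a chart on $\{-1,0,1\}^3$ whose labels satisfy the rules at $0$. Let $D$ be the set of irregular nodes.

A chart with regular values on a box $Q$ extends to $Q+\{-1,0,1\}^3$, and the rules then hold throughout $Q$. To see this, define the value at $y$ by the local chart centered at the point of $Q$ nearest to $y$. Adjacent points use either the same local chart or two local charts with adjacent centers. In the second case, both points lie in the overlap, where the two charts agree. By induction, a node at distance more than $3jR$ from $D$ is the center of a chart on $[-j,j]^3$ with regular values.

**Proposition 4.3.** *There is a constant $C_n$, computable from $n$ and $R$, such that if $n\notin\mathcal H$, then every partial grid satisfies*
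$$
\sum_{x\in P}V_n(x)u_x^2\ge-C_n\,\mathcal E_D(u)\quad\text{for all }u.\tag{4}
$$

*Proof:* All constants below are computable from $n$ and $R$.

*Step 1: collecting the negative weights.* Call a node *deep* if its distance from $D$ exceeds $3(n+1)R$. For a deep marked node $x$, let its *height* be the least $j\in\{0,\dots,n\}$ such that $\sigma_2^{-j}x$ is a seed. If there is none, call $x$ *free* and give it height $n$.

Let $x$ have height $j$, and use the chart centered at $x$. By (R3), the positions $(0,-l,0)$ with $0\le l\le j$ are marked. By (R4) and induction on $i$, we have $a=1$ at $(i,-l,0)$ for $1\le i\le j$ and $0\le l\le j-i$. Call $x,\sigma_1x,\dots,\sigma_1^jx$ the *row* of $x$.

Only the first node of a row is marked. From any of its nodes, following $\sigma_1^{-1}$ to the first marked node therefore recovers $x$ and the position in the row. Hence rows have no repetitions and are pairwise disjoint. The weight of the row is $2j+1-2n$, plus $n^2-\frac12$ if $x$ is a seed.

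We form two kinds of groups. The row of a free node is a group, of weight 1. Next, let $x$ be a seed such that $x,\sigma_2x,\dots,\sigma_2^nx$ are deep. Let $m$ be the least $j\in\{1,\dots,n\}$ such that $\sigma_2^jx$ is a seed or is unmarked, with $m=n+1$ if there is none. For $0\le j<m$, the node $\sigma_2^jx$ has height $j$. The union of these $m$ rows is a group, of weight $(m-n)^2-\frac12$ by (3). Call the seed *critical* if $m=n$, and let $S$ be the set of critical seeds.

The groups are disjoint, and their sizes and diameters are bounded in terms of $n$ and $R$. Every marked node sufficiently far from $D$ belongs to a group, and unmarked nodes have $V_n\ge0$. If a group $U$ has weight $W$ and initial node $x$, then
$$
\sum_{y\in U}V_n(y)u_y^2\ge(W-\tfrac12)u_x^2-C\sum_{y\in U}(u_y-u_x)^2 .
$$
This follows from $|u_y^2-u_x^2|\le\eta u_x^2+(1+\eta^{-1})(u_y-u_x)^2$ with $\eta$ small. We have $W=-\frac12$ for critical seeds and $W\ge\frac12$ for all other groups. Thus (2) gives
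$$
\sum_{x\in P}V_n(x)u_x^2\ge-\sum_{x\in S}u_x^2-C\,\mathcal E_D(u).\tag{5}
$$

*Step 2: critical seeds own disjoint cubes.* For $x\in S$, let $r\le\infty$ be maximal such that there is a chart $\phi_x$ on $[0,r]^3$ with regular values and $\phi_x(0)=x$. We claim that in this chart $w_i(z)=1$ exactly when $z_i=0$.

By (R1), $w_i$ is a function of $z_i$ alone, and by (R2) the three functions coincide. Suppose their first positive argument with value 1 is $\ell\le r$. Then $(0,\ell,0)$ is a seed, and $(0,j,0)$ is not a seed for $0<j<\ell$. Since $x$ is critical, $n\le\ell$ and the positions $(0,j,0)$ with $j<n$ are marked. If $n<\ell$, then $(0,n,0)$ is unmarked, and by (R3) so is $(0,j,0)$ for $n\le j<\ell$.

By (R5), the square $0\le z_1,z_2<\ell$, $z_3=0$ now displays the computation on $1^n$ at times $0,\dots,\ell-1$. The head moves by at most one square per step, so it stays in this region. As $n\notin\mathcal H$, it is still present at time $\ell-1$. This contradicts (R6) and proves the claim.

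Consequently, $z_i$ is the number of $\sigma_i^{-1}$ steps from $\phi_x(z)$ to the first node with $w_i=1$. The node $\phi_x(z)$ therefore determines $z$, and then $x$. The charts $\phi_x$, $x\in S$, are thus injective and have disjoint images.

*Step 3: bounding the value at a seed.* We use the familiar fact that effective resistances in a three-dimensional cube are bounded independently of its size. For a function $f$ on a finite cube in $\mathbb Z^3$ and any two of its points,
$$
(f(z)-f(z'))^2\le C\,E(f),\tag{6}
$$
where $E(f)$ is the sum of squared differences over the edges of the cube. Indeed, take nested cubes from $\{z\}$ to the whole cube, doubling the side at every step except possibly the last. By the Poincaré inequality, the squared difference of the means at step $j$ is at most $C2^{-3j}2^{2j}E(f)$. The square roots of these bounds are summable, and doing the same for $z'$ gives (6).

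If $r<\infty$, then $\phi_x$ extends to $[0,r+1]^3$, where it must take an irregular value. So $\phi_x([0,r]^3)$ contains a node $y_x$ within distance $3R$ of $D$. If $r=\infty$, injectivity gives a node $y_x$ in the image with $u_{y_x}=0$, and we use a finite subcube containing $x$ and $y_x$. In both cases (6) yields
$$
u_x^2\le2u_{y_x}^2+C\,E(u\circ\phi_x).
$$
By Step 2, the nodes $y_x$ are distinct, and the edges of all these cubes are distinct pairs of sites at distance at most $R$. Summing and using (2) gives $\sum_{x\in S}u_x^2\le C\mathcal E_D(u)$. With (5), this proves (4). $\square$

It remains to make tables enforce the rules. An *encoding* consists of a rational table $G$, a table $H_t$ whose entries are rational polynomials in $t$, and constants $R$ and $C_0$, with the following two properties. Here $g$ and $h$ are the row sums of $K(G,s)$ and $K(H_t,s)$.

**(E1)** Every arrangement determines a partial grid and a set $X\subseteq\Lambda$ of *faults* such that
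$$
\sum_{x\in X}u_x^2\le\sum_xg_xu_x^2+C_0\,\mathcal E(u).\tag{7}
$$
At distance more than $R$ from $X$, every node is regular, $h=V_t$ at nodes, and $h=0$ at other sites.

**(E2)** For every periodic legal labeling there is a periodic arrangement with $g=0$ in which the mean of $h$ is a positive multiple of the mean of $V_t$.

**Proposition 4.4.** *If $\Lambda$ has an encoding with $q$ types and $k$ shells, then one can compute from $n$ a rational table that belongs to $\mathcal C_{q,k}(\Lambda)$ exactly when $n\notin\mathcal H$. Moreover, $\mathcal C_{q,k}(\Lambda)$ is not semialgebraic.*

*Proof:* By (E1), (2) and Proposition 4.3, we can compute an integer $B_n\ge0$ such that $\sum h_xu_x^2\ge-B_n\mathcal E_X(u)$ at $t=n$ whenever $n\notin\mathcal H$. In that case (7) gives
$$
\sum_x(h_x+B_ng_x)u_x^2\ge-B_n(1+C_0)\,\mathcal E(u).
$$
Lemma 4.1(i) provides a computable $A_n$ such that $H_n+B_nG+A_nL$ is transferable whenever $n\notin\mathcal H$. If $n\in\mathcal H$, then Lemma 4.2, (E2) and Lemma 4.1(ii) show that $H_n+BG+AL$ is not transferable for any real $A,B$.

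Suppose the cone were semialgebraic. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic, so
$$
\{t\in\mathbb R: H_t+BG+AL\in\mathcal C_{q,k}(\Lambda)\text{ for some }A,B\}
$$
would be a finite union of points and intervals. Its positive integers are exactly those outside $\mathcal H$. Then $\mathcal H$ would be finite or cofinite, which it is not. $\square$

### 4.2 Encoding with few shells

An isotropic table cannot name a direction, and the colorings of Section 3 show how a crystal can fold onto one cell without the table noticing. The next lemma says when folding stops. Let
$$
(\Lambda,k)\in\{(\mathrm{fcc},2),\ (\mathrm{hcp},3),\ (\mathrm{dhcp},3),\ (\mathrm{bcc},3),\ (\mathrm{sc},4)\}.\tag{8}
$$

**Lemma 4.5.** *(i) Suppose a map from a subset of one close packing into another preserves the distances $1$ and $\sqrt2$. On the vertices of a tetrahedron and an octahedron that share a face and lie in its domain, it agrees with a single isometry of $\mathbb R^3$.*

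*(ii) In the cases (8), suppose $f:\Lambda(x,\rho+4)\to\Lambda$ preserves the distances $r_1,\dots,r_k$. Then $f$ maps $\Lambda(x,\rho)$ isometrically onto $\Lambda(f(x),\rho)$.*

*Proof:* In both parts all distances within a tile are preserved, so the map agrees with an isometry on each tile. The isometries of two adjacent tiles either coincide or differ by reflection in the common face.

(i) This reflection sends the apex of the tetrahedron to the center of the opposite face of the octahedron. That point is at distance $1/\sqrt3$ from a vertex, which is impossible for two sites of a close packing.

(ii) If two adjacent tiles are mirror images, some vertex and its mirror image are at distance $r_k$. This distance is $\sqrt{8/3}$ in hcp and dhcp, $\sqrt8$ in bcc, and $2$ in sc. A reflection would identify these vertices. Together with (i), this shows that one isometry $\gamma$ serves all tiles meeting the open ball of radius $\rho+2$ about $x$.

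If $y\in\Lambda(f(x),\rho)$, some site $x'$ is at distance less than $r_1$ from $\gamma^{-1}y$. Then $f(x')=\gamma x'$ is a site at distance less than $r_1$ from $y$, so it equals $y$. $\square$

**Proposition 4.6.** *Each case in (8) has an encoding with some finite number of types.*

*Proof:* Assume $0\in\Lambda$. Let $\Gamma\subseteq\Lambda$ be the translation lattice, identified with $\mathbb Z^3$ through a basis $v_1,v_2,v_3$, which is the standard basis for sc. Put $\rho_0=\sum|v_i|$. Choose $\rho\ge2\rho_0$ so that any two sites at distance at most $\rho_0$ are joined by a nearest-neighbor path staying within distance $\rho$ of both. Choose $R$ large in terms of $\rho$, and then an integer $N$ large in terms of $R$.

Given a legal labeling of $\Gamma$, assign to each site a type with two parts. The first is its *address*, its class in $\Lambda/N\Gamma$. The second is the *list* of addresses and labels of all points of $\Gamma$ within distance $\rho$. Call the resulting arrangements *standard*. Only finitely many types occur in them, and these are our types.

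Put $G_0=0$. Put $G_l(b,c)=0$ if $b$ and $c$ occur at distance $r_l$ in some standard arrangement, and $G_l(b,c)=1$ otherwise. For an arbitrary arrangement let $X=\{x:g_x>0\}$. Then (7) holds with $C_0=0$.

The nodes are the sites whose type has its address in $\Gamma/N\Gamma$, and a node's label is read from its own list. Let $H_t$ be diagonal, with entry $V_t$ at nodes and zero elsewhere. Standard arrangements give (E2). For nodes $x,y$, set $\sigma_ix=y$ if $|x-y|=|v_i|$, the address of $y$ is that of $x$ plus $v_i$, and $y$ is the only such node for $x$ and $x$ the only such node for $y$. These are injective partial maps.

Let $x$ be a node at distance more than $R$ from $X$. The sites of $\Lambda(x,\rho+4)$ are joined to $x$ by fault-free paths of bounded length. Their addresses therefore lie within a bounded distance of the address of $x$, independently of $N$. For large $N$ they lift to a map $f:\Lambda(x,\rho+4)\to\Lambda$ that preserves $r_1,\dots,r_k$.

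By Lemma 4.5(ii), $f$ is an isometric bijection between the balls of radius $\rho$, so addresses are distinct on $\Lambda(x,\rho)$. Inverting this bijection, we obtain a chart
$$
\phi(z)=f^{-1}\Big(f(x)+\sum z_iv_i\Big),\qquad z\in\{-1,0,1\}^3 .
$$
Join $x$ to $y=\phi(z)$ by a path within distance $\rho$ of both. Every list on this path contains the address of $y$. Consecutive lists assign it the same label, since they occur at adjacent sites of one standard arrangement. Thus the label of $y$ is the one recorded in the list of $x$. That list comes from a legal labeling, so $x$ is regular. $\square$

### 4.3 Encoding with two atom types

We next replace the many types by small linear clusters of different lengths.

**Proposition 4.7.** *Each of fcc, bcc and sc has an encoding with two types and some finite number of shells.*

*Proof:* Rescale so that $2\mathbb Z^3\subseteq\Lambda\subseteq\mathbb Z^3$. Call the two types *host* and *guest*. All entries of $G$ and $H_t$ that involve a host are zero.

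Start from the encoding for sc in Proposition 4.6, and call its types *codes*, numbered $1,\dots,q'$. Each code $b$ carries a label, with weight $V_t(b)$. Two codes are *compatible at distance $r$*, where $0<r\le2$, if they occur at that distance in a standard arrangement. Compatible codes are distinct, because their addresses differ.

Put $\alpha_b=8^b$ and $\bar\alpha=8^{q'}$, and let $M>100\bar\alpha^2$ be a power of two. We use all shells of radius at most $2.1M$. The *permitted* distances are the short distances $\alpha_b$ and $2\alpha_b$, and the long distances
$$
|Mz+\delta e_1|,\qquad \delta=\epsilon\alpha_b+\epsilon'\alpha_{b'},\quad \epsilon,\epsilon'\in\{0,\pm1\},
$$
where $z\in\mathbb Z^3$, $0<|z|\le2$, and $b,b'$ are compatible at distance $|z|$. They have the following property.

$(*)$ *Suppose $z,w\in\mathbb Z^3$, $0<|z|\le2$, $|w|\le2\bar\alpha$, and $|Mz+w|$ is permitted. Then $|w|$ is an integer. If $|w|=\alpha_c+\alpha_{c'}$, then $c,c'$ are compatible at distance $|z|$.*

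Indeed, write $|Mz+w|=|Mz'+\delta e_1|$. The size of $M$ forces $|z|=|z'|$, and comparing squares modulo $M$ gives $|w|=|\delta|$. Among the possible values of $|\delta|$, only $\alpha_b+\alpha_{b'}$ is congruent to 2 modulo 7. Uniqueness of base-8 expansions then gives $\{c,c'\}=\{b,b'\}$.

A *link* is a pair of guests at distance $M$, $\alpha_b$ or $2\alpha_b$, with *strength* $1$, $1$ or $7$, respectively. If a sum of three squares is divisible by 4, all three are even. Hence an integer vector whose length is a power of two is parallel to an axis, and so is every link. Let $W_x$ be the total strength of the links at $x$. Let $X_1$ be the set of guests that have another guest at a non-permitted distance of at most $2.1M$.

Consider a guest $x$ at distance more than $M$ from $X_1$. The far ends of any two of its links are at a permitted distance. Two short links at $x$ thus span a triangle with three axis-parallel sides. It is degenerate, and its sides must be $\alpha_b,\alpha_b,2\alpha_b$ for some $b$. The two links are therefore opposite $\alpha_b$-links, or an $\alpha_b$-link and a $2\alpha_b$-link in the same direction. No three links are pairwise of this form. Also, $x$ cannot have both an $M$-link and a $2\alpha_b$-link, since by $(*)$ the code $b$ would be compatible with itself.

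It follows that $W_x\le8$, with equality in exactly two cases:

- $x$ is a *center* of code $b$: its links are six $M$-links and two opposite $\alpha_b$-links;
- $x$ is a *wing*: its links are one $\alpha_b$-link and one $2\alpha_b$-link.

Let $G$ have diagonal entry 8 at guests, minus the strength on links, a constant $B$ on pairs of guests at non-permitted distances, and zero otherwise. Let $X$ consist of $X_1$ and all guests with $W_x\ne8$. Then
$$
g_x-\mathbf 1_X(x)\ge B\,\mathbf 1_{X_1}(x)-C\,\mathbf 1\{\operatorname{dist}(x,X_1)\le M\},
$$
with $C$ independent of $B$. By (2), a large integer $B$ gives (7).

Let $H_t$ have entries $V_t(b)/2$ on $\alpha_b$-links, $-V_t(b)/2$ on $2\alpha_b$-links, and zero otherwise. Its row sum is $V_t(b)$ at a center of code $b$, and zero at wings and hosts. The nodes are the centers. Define $\sigma_i$ from their codes as in Proposition 4.6, with distance $M$ in place of distance 1.

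Far from $X$, every guest is a center or a wing, and an $M$-link from a center ends at a center. A center $x$ far from $X$ therefore lies in a large patch of $x+M\mathbb Z^3$ consisting of centers. Take two of them, $y$ and $y+Mz$ with $0<|z|\le2$. Let their codes be $c,c'$, and let their short links be parallel to the coordinate vectors $e,e'$. The guests $y-\alpha_ce$ and $y+Mz+\alpha_{c'}e'$ are at a permitted distance, so $(*)$ applies to $w=\alpha_ce+\alpha_{c'}e'$.

If $e\ne e'$, then $|w|$ is irrational, since $1+64^i$ is not a square for any $i\ge0$. Thus $e=e'$, and $c,c'$ are compatible at distance $|z|$. The codes near $x$ form a fault-free patch for the sc encoding, and the local argument of Proposition 4.6 shows that $x$ is regular. This proves (E1).

For (E2), take a periodic standard arrangement of codes $b(z)$, and put guests at $Mz$ and $Mz\pm\alpha_{b(z)}e_1$. All their distances up to $2.1M$ are permitted. A long distance equals $M$ only if $\delta=0$, which forces both guests to lie in $M\mathbb Z^3$. Every guest is therefore a center or a wing, so $g=0$ and $h$ has the required mean. $\square$

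We can now state the main result.

**Theorem 4.8.** *(i) In each case of (8), there is a fixed $q$ such that no algorithm decides whether a rational table belongs to $\mathcal C_{q,k}(\Lambda)$, and this cone is not semialgebraic.*

*(ii) For each of fcc, bcc and sc, there is a fixed $k$ such that the same holds for $\mathcal C_{2,k}(\Lambda)$.*

*Both statements persist when $q$ or $k$ is increased. In these cases, no computable function of a non-transferable table bounds the size of the smallest supercell on which it fails.*

*Proof:* Combine Propositions 4.4, 4.6 and 4.7. Duplicating a type or appending a zero matrix exhibits each cone as a rational linear section of the next. Finally, the supercells up to a given size can be tested exactly, so by Lemma 3.1 a computable size bound would decide membership. $\square$

Two types are the fewest possible in (ii). For $q=1$, transferability is nonnegativity of a trigonometric polynomial, which is a decidable, semialgebraic condition.

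### 4.4 Close packings with two shells

With two shells, hcp and dhcp can still fold along their mirror layers, so Step 3 of Proposition 4.3 is unavailable. Step 1 alone suffices to rule out a finite description.

**Theorem 4.9.** *For hcp and dhcp, $\mathcal C_{q,2}(\Lambda)$ is not semialgebraic once $q$ is large enough.*

*Proof:* Use labels consisting of a seed bit and bits $p,a,o$. Impose (R3), (R4) and the following parity rules: seeds have $o=1$; $o(z+e_2)=1-o(z)$; and if $p(z)=o(z)=1$, then $z+e_2$ is marked and is not a seed. All these rules involve only $e_1$ and $e_2$.

For even $n$, the seeds, marks and triangles of Lemma 4.2, with even period and with $o=1$ at even $z_2$, give a negative mean. For odd $n$, the parity rules exclude critical seeds, so (5) already gives (4). The proof of Proposition 4.4 thus applies with $\mathcal H$ replaced by the even numbers, once these rules have an encoding.

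Use the construction of Proposition 4.6 with two shells, with horizontal unit vectors $v_1,v_2$, and with $\sigma_3$ the identity. Only regularity needs a new argument. For a node $x$ far from $X$, lift the addresses to a map $f$ as before. By Lemma 4.5(i), $f$ is an isometry near $x$ on each of the two slabs between the layer of $x$ and an adjacent layer.

Four collinear sites at unit spacing in hcp or dhcp must lie on a horizontal line, since otherwise two consecutive layers would be cubic. Hence $f$ maps a large disc in the layer of $x$ onto a disc in the layer of $f(x)$, and maps the adjacent layers off that plane. Let $\phi(z)$ be the site in the first disc with image $f(x)+z_1v_1+z_2v_2$. This is a chart. Comparing lists along horizontal paths shows that its labels are those listed at $x$, so $x$ is regular. $\square$

Folding also determines the direction in which validity passes between structures.

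**Theorem 4.10.** *For every $q$,*
$$
\mathcal C_{q,2}(\mathrm{hcp})\subseteq\mathcal C_{q,2}(\mathrm{dhcp})\subseteq\mathcal C_{q,2}(\mathrm{fcc}),
$$
*and $\mathcal C_{q,2}(\mathrm{hcp})$ is contained in the cone of every close packing. Both displayed inclusions are strict for large $q$.*

*Proof:* Let $\Sigma_m$ consist of $m+1$ consecutive fcc layers. Let $Q_m$ be the form $u^TKu$ on $\Sigma_m$, with weight $\frac12$ on all terms lying within an outer layer, including diagonal terms. Sites two layers apart do not interact. The form of any close packing is therefore a sum of copies of $Q_1$, and those of fcc and dhcp are also sums of copies of $Q_2$.

Conversely, repeated reflection of $\Sigma_m$ in its outer layers produces hcp for $m=1$ and dhcp for $m=2$. Extending $s$ and $u$ by reflection over $J$ slabs gives the value $JQ_m(u)+O(1)$. Thus transferability on hcp or dhcp implies $Q_1\ge0$ or $Q_2\ge0$, respectively. The inclusions follow.

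For strictness, let $(\Lambda',\Lambda)$ be (hcp, dhcp) or (dhcp, fcc). Take the addresses of $\Lambda'$ as types, with $N$ large, and define $G$ on two shells as in Proposition 4.6. Let $I$ be the table of the identity matrix. Arranging $\Lambda'$ by addresses gives $g=0$, so no table $AL+BG-I$ is transferable on $\Lambda'$.

On $\Lambda$, a large fault-free ball would give a map into $\Lambda'$ preserving the distances $1$ and $\sqrt2$. Every face through a cubic site separates a tetrahedron from an octahedron, so by Lemma 4.5(i) this map sends cubic sites to cubic sites. This is impossible. In the first case hcp has no cubic sites. In the second, a tetrahedron of fcc would map to a tetrahedron meeting two consecutive cubic layers of dhcp.

Every site of $\Lambda$ is therefore within a bounded distance of a fault. By (2), $\|u\|^2\le C(\mathcal E(u)+\sum g_xu_x^2)$. Lemma 4.1(i) shows that $AL+CG-I$ is transferable on $\Lambda$ for large $A$. $\square$

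## 5 Application to HEAs

For NiCrCoFe with nearest-neighbor interactions, a table has 14 entries. Up to reordering, there are $\binom74=35$ matrices $T_{\mathbf b}$. By Theorem 3.3 and Lemma 3.1, the constraints
$$
T_{\mathbf b}(\theta)\succeq\epsilon I_4\quad\text{for all }\mathbf b
$$
are necessary and sufficient for the precision matrix to be at least $\epsilon I$ on every supercell of fcc, hcp and dhcp. They can replace the single-supercell constraint in the CARGO posterior mode problem, which remains convex.

For two types with a common conditional variance, splitting each $T_{\mathbf b}$ by its symmetries gives the transferable region
$$
-\tfrac14\le\beta_{bb}\le\tfrac1{12},\qquad 48\beta_{12}^2\le1-8\beta_{bb}\quad(b=1,2),\qquad 64\beta_{12}^2\le(1-4\beta_{11})(1-4\beta_{22}).
$$
This is strictly larger than the diagonal dominance region $|\beta_{bc}|\le\frac1{12}$.

For any number of elements, a nearest-neighbor table is transferable as soon as its restrictions to at most four elements are. Ternary subsystems do not suffice. Take $\kappa_b=1$, $\beta_{bb}=0$ and $\beta_{bc}=\frac1{11}$ for $b\ne c$. If $\mathbf b$ repeats a type, then $\lambda_{\min}(T_{\mathbf b})\ge1-\frac2{11}(1+\sqrt{17})>0$. Four distinct types give $-\frac1{11}$.

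Liu et al. (2021) report mean Fe–Fe coefficients of 0.5270, 0.2736 and 0.4685 for fcc, hcp and dhcp. Read as coefficients per bond, all three exceed $\frac1{12}$. By Lemma 3.1, they would give an indefinite matrix on a large random equiatomic supercell with probability tending to one. This is consistent with positive definiteness on their 24-atom cells, which contain few Fe atoms and in which periodic images of neighbors coincide. It does mean that these numerical values cannot be reused unchanged on large cells.

## 6 Discussion

For five standard crystal structures, we have determined exactly how many shells allow a finite polynomial description of transferability for every number of types. Within that range, small linear matrix inequalities suffice. Beyond it, no semidefinite program describes the cone for large $q$, even with auxiliary variables, since such a description would be semialgebraic.

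The undecidability concerns exact membership at the boundary. Let $\lambda_\ell$ be the least eigenvalue over all arrangements on a block of $\ell\times\ell\times\ell$ primitive cells. A randomly shifted partition into such blocks cuts each bond with probability $O(1/\ell)$, so $\lambda_\ell-O(1/\ell)\le\lambda_\Lambda\le\lambda_\ell$. Thus $\lambda_\Lambda$ can be approximated to any accuracy, although one cannot in general decide whether it is zero or negative.

Two questions remain open. We have not settled decidability for hcp and dhcp with exactly two shells. Also, our constructions need either many types or many shells, and we do not know whether $\mathcal C_{4,2}(\mathrm{fcc})$, the second-neighbor cone for NiCrCoFe, is semialgebraic.
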